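# Optimal Anytime Rates for Stochastic Monotone Variational Inequalities without Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic monotone variational inequalities that may have no solution, with an oracle whose variance grows with the distance from the initial point. The target is the smallest shift $v^\star$ of the operator that makes the problem solvable. If the noise at distance $R$ has size $R^p$, we prove that the minimax rate for estimating $v^\star$ from $t$ samples is $t^{-1/(2+2p)}$. An anytime, single-call Halpern method attains it. Under the Blum–Gladyshev condition ($p=1$), the rate is therefore $t^{-1/4}$, and variance reduction cannot improve it, even for two linear equations in one unknown. The residual behaves differently. With two calls per iteration, we drive the last-iterate residual to its infimum at the optimal rate $t^{-1/2}$, which was previously known only for solvable problems.

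## 1 Introduction

Let $G\colon\mathbb R^d\to\mathbb R^d$ be monotone and Lipschitz, let $r$ be proper, closed and convex, and write $A=G+\partial r$. The monotone variational inequality (VI) asks for a point $z$ with
$$0\in A(z).\tag{1.1}$$
Kim and Alacaoglu [KA26] recently proved anytime last-iterate rates for two stochastic Halpern methods for (1.1). Their results cover unbounded domains and Blum–Gladyshev (BG) oracles, whose variance may grow like $\|z-z_0\|^2$. A motivating example is the Lagrangian form of
$$\min_x f(x)\quad\text{subject to}\quad Mx\le b,\tag{1.2}$$
where rows or columns of $M$ are sampled.

They assume that (1.1) has a solution. This assumption also controls the variance, because anchoring keeps the iterates near a solution. On an unbounded domain a solution need not exist: the constraints in (1.2) may be inconsistent. Deterministic methods diagnose such a problem by diverging, and the direction of divergence shows how to repair it. Under BG noise, diverging makes the oracle worse. We therefore ask:

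*How accurately can one repair an unsolvable problem when the noise grows with the distance travelled?*

**Optimality measures.** The operator $A$ is maximally monotone, so the closure of its range is convex [BC17, Chapters 21 and 25]. Let $v^\star$ be the element of least norm in this closure, known as the *infimal displacement vector*. With $\mathsf{Res}(z)=\operatorname{dist}(0,A(z))$, put
$$\nu=\|v^\star\|=\inf_z\mathsf{Res}(z).$$
The projection inequality gives, for every $w$ in the range of $A$,
$$\langle w-v^\star,v^\star\rangle\ge0,\qquad\text{equivalently}\qquad\|w-v^\star\|^2\le\|w\|^2-\nu^2.\tag{1.3}$$
We measure an estimate $\hat v$ by $\|\hat v-v^\star\|$, and a point $z$ by its *excess residual* $\mathsf{Res}(z)-\nu$. For solvable problems, the latter is the usual tangent residual.

| Result | Needs a solution | Oracle | Rate and measure |
|---|---|---|---|
| [PR23] | no | exact fixed-point map | $O(t^{-1})$, $v^\star$ |
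| [PPR23] | no | random coordinates of that map | $O(t^{-1/2})$, $v^\star$ |
| [KA26], [LK26] | yes | two calls, mean-square Lipschitz | $O(t^{-1/2})$, residual |
| **Sections 2, 4** | no | one call, noise $\sigma+BR^p$ | $\Theta(t^{-1/(2+2p)})$, $v^\star$ |
| **Sections 3, 4** | no | two calls, mean-square Lipschitz | $\Theta(t^{-1/4})$, $v^\star$; $\Theta(t^{-1/2})$, excess residual |

*Table 1: Rates when the infimum $\nu$ is attained.*

**Related works.** Pazy [Paz71] showed that the normalized iterates of a nonexpansive map recover its infimal displacement vector. This is the basis of infeasibility detection in first-order solvers [ADLL24, LY24]. Park and Ryu [PR23] proved order-optimal deterministic rates, including for the Halpern iteration [Hal67], and Sakabe [Sak26] treated convex functions that are unbounded below. The closest stochastic result is [PPR23], on randomized coordinate updates. The noise there is proportional to the fixed-point residual, so it does not grow as the iterates diverge.

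For solvable problems, anchoring was used against BG noise in [NO24, AMW25]. The residual complexity is $\widetilde O(\varepsilon^{-2})$ without sample reuse [Ala26, JLZ26] and $O(\varepsilon^{-2})$ with it [KA26, LK26]. In *nonconvex* minimization, variance growth is known to worsen the exponent [FKUH26, FUK+26]. Those lower bounds force the algorithm to travel far, and the matching methods enlarge the batch with the distance. We use related mechanisms for monotone problems.

**Context and contributions.** To our knowledge, no rate for unsolvable problems was known when the variance grows with the distance. We prove the following.

1. We determine the sample complexity of estimating $v^\star$ under an arbitrary law of noise growth (Corollary 2.2 and Theorem 4.1). It is $\Theta(\varepsilon^{-2})$ under bounded variance and $\Theta(\varepsilon^{-4})$ under BG noise. Merely *detecting* infeasibility takes $O(\nu^{-2})$ samples under every growth law.
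2. We remove solvability from the $O(t^{-1/2})$ last-iterate guarantee of [KA26, LK26] (Theorem 3.2). The algorithm is not told whether a solution exists.
3. On unsolvable problems, the two methods of [KA26] change places. Their slower method estimates $v^\star$ at the optimal rate, whereas their faster method can fail altogether (Proposition 4.3).

### 1.1 Assumptions

**Assumption 1.1.** The function $r$ is proper, closed and convex, and $G$ is monotone and $L$-Lipschitz with $L>0$.

**Assumption 1.2.** There is a point $z^\star$ with $v^\star\in A(z^\star)$.

Assumption 1.2 holds for every solvable problem. It also holds whenever $G$ is affine and $r$ is polyhedral, since the range of $A$ is then a finite union of polyhedra. In particular, it holds for every linear program. Theorem 3.2 does not need it.

Fix $z_0\in\operatorname{dom}r$. We write $\mathbb E_t$ for the expectation conditioned on the samples $\xi_0,\dots,\xi_{t-1}$.

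**Assumption 1.3.** For a known nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$,
$$\mathbb E_t\widetilde G(z_t,\xi_t)=G(z_t),\qquad\mathbb E_t\|\widetilde G(z_t,\xi_t)-G(z_t)\|^2\le\varphi(\|z_t-z_0\|)^2.$$

Constant $\varphi$ gives bounded variance, and $\varphi(R)^2=\sigma^2+B^2R^2$ is the BG condition.

**Notation.** For a random scalar or vector $X$, let $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. For $t\ge1$, let $W_t=\{\lfloor t/2\rfloor,\dots,t-1\}$. As in [CZ26, KA26], expanding the square gives, for $\alpha,\eta\ge0$,
$$\|\alpha(x-y)-\eta(G(x)-G(y))\|^2\le(\alpha^2+\eta^2L^2)\|x-y\|^2.\tag{1.4}$$

## 2 A Single-Call Algorithm for the Smallest Shift

Algorithm 1 is a stochastic Halpern method whose stepsize is divided by the noise level at the current point. It keeps a scalar clock $\tau_t$ and reports the displacement per unit of this clock.

> **Algorithm 1: A noise-normalized Halpern method**
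>
> **Require:** $z_0\in\operatorname{dom}r$ and any $\rho>0$. Set $\tau_0=0$ and $\Phi(R)=2L\rho+\varphi(R)$.
>
> **For** $t=0,1,\dots$
> 1. $\beta_t=\dfrac1{t+2}$ and $\eta_t=\dfrac{\rho}{\sqrt{t+2}\;\Phi(\|z_t-z_0\|)}$
> 2. $z_{t+1}=\operatorname{prox}_{\eta_tr}\big((1-\beta_t)z_t+\beta_tz_0-\eta_t\widetilde G(z_t,\xi_t)\big)$
> 3. $\tau_{t+1}=(1-\beta_t)\tau_t+\eta_t$ and $\hat v_{t+1}=(z_0-z_{t+1})/\tau_{t+1}$

The parameter $\rho$ is a guess for $\|z_0-z^\star\|$, and a wrong guess does not affect the exponents. The proofs for this section are in Appendix A.

**Theorem 2.1.** *Let Assumptions 1.1–1.3 hold, and put $D=\max\{\rho,\|z_0-z^\star\|\}$. For every $t\ge1$, Algorithm 1 satisfies the following.*

*(a) Let $\delta\in(0,1)$ and $K=5D/\sqrt\delta$. With probability at least $1-\delta$,*
$$\|\hat v_t-v^\star\|\le12K\inf_{R\ge4K}\max\Big\{\frac\nu R,\ \frac{\Phi(R)}{\rho\sqrt t}\Big\}.$$

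*(b) If $\varphi(R)=\sigma+BR^p$ with $B>0$ and $0\le p\le1$, then*
$$\mathbb E\|\hat v_t-v^\star\|\le\frac{36D}\rho\left[\Big(\frac{B(\nu\rho)^p}{\sqrt t}\Big)^{\frac1{1+p}}+\frac{2L\rho+\sigma+B(12D)^p}{\sqrt t}\right].$$

In part (a), travelling to distance $R$ leaves a bias of order $\nu D/R$ and costs noise of order $\varphi(R)/\sqrt t$. The algorithm balances the two without knowing $\nu$. For $\varphi(R)=\sigma+BR^p$, this gives the rate $t^{-1/(2+2p)}$ in probability for every $p\ge0$.

**Corollary 2.2.** *Suppose in addition that $\rho=D\ge\|z_0-z^\star\|$.*

*(a) (Estimation.) If $\nu\le\bar\nu$ and $0<\varepsilon\le\bar\nu$, then $\|\hat v_t-v^\star\|\le\varepsilon$ with probability at least $3/4$ whenever*
$$t\ge120^2\,\frac{\big(2LD+\varphi(120\,\bar\nu D/\varepsilon)\big)^2}{\varepsilon^2}.$$

*(b) (Detection.) Declare (1.1) unsolvable if $\|z_t-z_0\|\ge10D$. This test is correct with probability at least $3/4$ if $\nu=0$, and also if $\nu>0$ and $t\ge(240\,\Phi(80D)/\nu)^2$.*

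### 2.1 Application to Games and Inconsistent Constraints

Consider a monotone game with losses $\ell_i$ and unbounded action sets. Under Assumption 1.2, $v^\star$ is the smallest price vector $v$ for which the losses $\ell_i(z)-\langle v^i,z^i\rangle$ admit a Nash equilibrium. Algorithm 1 learns it from one noisy observation per round.

For (1.2) with $f$ convex and smooth, take $G(x,y)=(\nabla f(x)+M^\top y,\ b-Mx)$, and let $r$ be the indicator of $\{y\ge0\}$. Normal vectors to this set are nonpositive, so
$$\|(Mx-b)_+\|\le\mathsf{Res}(x,y).\tag{2.1}$$
Let $c^\star$ be the shortest vector for which $Mx\le b+c^\star$ is consistent, and suppose that $f$ has a minimizer under these constraints. A KKT pair $z^\star$ of the relaxed problem satisfies $(0,-c^\star)\in A(z^\star)$. By (2.1), $v^\star=(0,-c^\star)$. So we are estimating the least constraint violation, in the sense of [DZ23].

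### 2.2 An Explicit Noiseless Sequence

Following [SYL+26, KA26], we compare the iterates with a noiseless sequence. We anchor that sequence at $z^\star$, which makes it explicit even when the stepsizes are random. The next lemma is a forward–backward version of the known fact that generalized fixed points contain rays [BM16].

**Lemma 2.3.** *Let Assumptions 1.1 and 1.2 hold. For arbitrary $\beta_t\in[0,1]$ and $\eta_t>0$, define $\tau_t$ as in Algorithm 1 and put $\bar z_t=z^\star-\tau_tv^\star$. Then*
$$\bar z_{t+1}=\operatorname{prox}_{\eta_tr}\big((1-\beta_t)\bar z_t+\beta_tz^\star-\eta_tG(\bar z_t)\big).$$

### 2.3 Bounds on the Tracking Error and the Clock

Let $X_t=\|z_t-z_0+\tau_tv^\star\|$, so that $\|\hat v_t-v^\star\|=X_t/\tau_t$. Let $\bar X_t$ be the average of $X_k$ over $k\in W_t$. The numerator stays bounded in mean square, however fast the variance grows.

**Lemma 2.4.** *In the setting of Theorem 2.1, $|X_t|_2\le3D$ for all $t\ge0$.*

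The clock can run slowly only if the iterates are far from $z_0$, and this in turn requires $\nu\tau_t$ or $\bar X_t$ to be large.

**Lemma 2.5.** *On every sample path, for all $t\ge1$ and all $R>0$ with $R\ge4\bar X_t$,*
$$\frac1{\tau_t}\le\max\Big\{\frac{4\nu}R,\ \frac{12\,\Phi(R)}{\rho\sqrt t}\Big\}.$$

## 3 A Self-Tuning Halpern Method with Variance Reduction

We now seek a point whose residual is nearly minimal. We use the two-point oracle of [KA26, LK26].

**Assumption 3.1.** The samples are i.i.d., and each may be evaluated at two points. For some $\Lambda>0$ and all $x,y$, we have $\mathbb E\widetilde G(x,\xi)=G(x)$ and
$$|\widetilde G(x,\xi)-\widetilde G(y,\xi)|_2\le\Lambda\|x-y\|,\qquad|\widetilde G(z_0,\xi)-G(z_0)|_2\le\sigma.$$

Then $G$ is $\Lambda$-Lipschitz, and Assumption 1.3 holds with $\varphi(R)=\sigma+\Lambda R$.

Like those works, Algorithm 2 combines anchoring with the STORM estimator [CO19]. The new ingredient is step 3, which tunes the anchor strength $\lambda_t=\beta_t/\eta_t$ from the observed residual. It is designed to give $\lambda_t\approx t^{-1/2}$ when $\nu=0$ and $\lambda_t\approx t^{-1/4}$ when $\nu>0$.

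> **Algorithm 2: A STORM Halpern method with a self-tuning anchor**
>
> **Require:** $z_0\in\operatorname{dom}r$ and any $\rho>0$. Set $\gamma_t=\frac2{t+8}$, $\beta_t=1-(1-\gamma_t)^2$, $\mu_t=2000\Lambda\sqrt{\gamma_t}$, $\lambda_0=\mu_0$ and $g_0=\widetilde G(z_0,\xi_0)$.
>
> **For** $t=0,1,\dots$
> 1. $\eta_t=\beta_t/\lambda_t$ and $z_{t+1}=\operatorname{prox}_{\eta_tr}\big((1-\beta_t)z_t+\beta_tz_0-\eta_tg_t\big)$
> 2. $\hat v_{t+1}=\big((1-\beta_t)z_t+\beta_tz_0-z_{t+1}\big)/\eta_t$
> 3. Let $\lambda_{t+1}^2$ be the projection of $\hat\lambda_t^2=\mu_t^2+\mu_t\|\hat v_{t+1}\|/\rho$ onto $\big[(1-\beta_t)\lambda_t^2,\ \lambda_t^2/(1-\beta_t)\big]$
> 4. $g_{t+1}=\widetilde G(z_{t+1},\xi_{t+1})+(1-\gamma_t)\big(g_t-\widetilde G(z_t,\xi_{t+1})\big)$

**Theorem 3.2.** *Let Assumptions 1.1 and 3.1 hold. Take any $u\in\operatorname{dom}A$ and put $\bar D=\max\{\rho,\|u-z_0\|^2/\rho\}$. For every $t\ge1$, both $\mathbb E\,\mathsf{Res}(z_t)^2-\nu^2$ and $\mathbb E\|\hat v_t-v^\star\|^2$ are at most*
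$$C\left(\mathsf{Res}(u)^2-\nu^2+\frac{\nu\Lambda\bar D}{\sqrt t}+\frac{\Lambda^2\bar D^2+\sigma^2+\nu^2}t\right),$$
*where $C$ is a universal constant.*

**Corollary 3.3.** *Under the same assumptions, $\mathbb E\,\mathsf{Res}(z_t)\to\nu$ and $\mathbb E\|\hat v_t-v^\star\|^2\to0$. If Assumption 1.2 also holds, then with $u=z^\star$,*
$$\mathbb E\,\mathsf{Res}(z_t)-\nu=O\Big(\frac{\Lambda\bar D+\sigma}{\sqrt t}+\frac\nu t\Big),\qquad\mathbb E\|\hat v_t-v^\star\|=O\Big(\frac{\sqrt{\nu\Lambda\bar D}}{t^{1/4}}+\frac{\Lambda\bar D+\sigma+\nu}{\sqrt t}\Big).$$

For $\nu=0$, this recovers the rate of [KA26, LK26]. In the setting of (2.1), the expected constraint violation of the last iterate is within $O(t^{-1/2})$ of the least possible violation.

### 3.1 Three Estimates

Translate so that $z_0=0$. Let $a$ be the element of least norm in $A(u)$. Put $\omega=\|a\|^2-\nu^2$ and $D=\max\{\rho,\|u\|\}$, so that $\bar D=D^2/\rho\ge D$.

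Step 1 gives $s_{t+1}:=\hat v_{t+1}-g_t\in\partial r(z_{t+1})$. Define
$$w_{t+1}=G(z_{t+1})+s_{t+1}\in A(z_{t+1}),\qquad F_{t+1}^2=\mathbb E\|w_{t+1}\|^2-\nu^2,$$
$$e_t=g_t-G(z_t),\qquad y_t=e_t+\lambda_tz_t,\qquad\Delta_t=z_{t+1}-z_t,\qquad h_t=\hat v_{t+1}-w_{t+1}.$$
Note that $\|h_t\|\le\|e_t\|+\Lambda\|\Delta_t\|$.

Bounding the residual through $\|\Delta_t\|$, as in [KA26], would lose a constant multiple of $\nu$. We use instead a shifted form of the Halpern potential of [Dia20, YR21, PR23], with the estimator error placed in the anchor term:
$$\Psi(w,y)=\|w\|^2-\nu^2+2\langle w-a,y\rangle=\|w+y\|^2-\|a+y\|^2+\omega.$$
Let $\Psi_t=\Psi(w_t,y_t)$ for $t\ge1$, and let $\Psi_0=\|\Delta_0\|^2/\eta_0^2+\omega$.

**Lemma 3.4.** *For $t\ge0$,*
$$\mathbb E\Psi_{t+1}\le(1-\gamma_t)\mathbb E\Psi_t+\Lambda^2|\Delta_t|_2^2+\tfrac73\gamma_t\big[\omega+(|h_t|_2+D|\lambda_t|_2)^2\big].\tag{3.1}$$
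*For $t\ge1$, we have $\|\Delta_t\|\le\eta_t\|w_t+y_t\|$ and*
$$F_t^2\le\mathbb E\Psi_t+2(F_t+\sqrt\omega)(|e_t|_2+D|\lambda_t|_2).\tag{3.2}$$

The second lemma shows that the anchor is neither too strong nor too weak.

**Lemma 3.5.** *For $t\ge0$, we have $\lambda_t\ge\mu_t$, $\lambda_{t+1}\le\frac43\lambda_t$, and*
$$\lambda_{t+1}^{\pm2}\le(1-\gamma_t)\lambda_t^{\pm2}+3\gamma_t\hat\lambda_t^{\pm2},\qquad\frac{\nu^2\mu_t^2}{\hat\lambda_t^2}\le2\nu\mu_t\rho+4\|h_t\|^2.$$

The third controls the estimator and the distance travelled.

**Lemma 3.6.** *For $t\ge0$,*
$$|e_{t+1}|_2^2\le(1-\gamma_t)|e_t|_2^2+\big(\Lambda|\Delta_t|_2+\gamma_t\sigma+\gamma_t\Lambda|z_t|_2\big)^2,\tag{3.3}$$
$$\mu_t|z_{t+1}-u|_2\le\big(1-\tfrac{\beta_t}2\big)\mu_t|z_t-u|_2+\beta_t\big(\mu_tD+|e_t|_2+\nu\mu_t|\lambda_t^{-1}|_2+\sqrt\omega\big).\tag{3.4}$$

### 3.2 Outline of the Analysis

All the quantities above are compared with one deterministic scale,
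$$\Gamma_t^2=\omega+\nu\mu_t\bar D+\mu_t^2\bar D^2+\gamma_t(\sigma^2+\nu^2).$$
The recursions are coupled, but the feedback through $\Delta_t$ and $z_t$ carries the small factor $\Lambda\sqrt{\gamma_t}/\mu_t=1/2000$. A joint induction then gives $F_t\le140\Gamma_t$ and $|\hat v_t-v^\star|_2\le140\Gamma_t$. Appendix B contains the full proof.

## 4 Lower Bounds

Throughout this section $r=0$ and $z_0=0$ in the hard instances, and algorithms may be randomized. The proofs are in Appendix C.

**Theorem 4.1.** *Let $\varphi$ be nondecreasing, let $0<\varepsilon\le\frac14\min\{\bar\nu,LD\}$, and let*
$$1\le t\le\frac{\varphi\big(\bar\nu D/(8\varepsilon)\big)^2}{16\,\varepsilon^2}.$$
*For every $N$ there is a dimension in which the following holds. Any algorithm that makes at most $N$ queries to $t$ independent samples has $\|\hat v-v^\star\|>\varepsilon$ with probability above $1/2$ on some instance. This instance satisfies Assumptions 1.1–1.3 with $\nu\le\bar\nu$ and $\|z^\star\|\le D$, and its operator $G$ is the gradient of a convex function.*

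When $\varphi(\bar\nu D/(8\varepsilon))\ge LD$, this matches Corollary 2.2(a) up to universal constants inside and outside $\varphi$. In particular, for $\varphi(R)=\sigma+BR^p$ with $B,p>0$ and small $\varepsilon$, the minimax sample complexity is
$$\Theta_p\big(B^2(\bar\nu D)^{2p}\,\varepsilon^{-2-2p}\big).$$

For BG noise, the obstruction already appears in a tiny linear program.

**Theorem 4.2.** *Let $B>0$ and $B/(4\sqrt t)\le\min\{L^2D/\bar\nu,\ \bar\nu/(2D)\}$. There are two systems of two linear equations in one unknown whose Lagrangian VIs satisfy Assumptions 1.1–1.3 and 3.1 with*
$$\nu\le\bar\nu,\qquad\|z^\star\|=D,\qquad\varphi(R)=BR,\qquad\Lambda^2=L^2+B^2,\qquad\sigma=0,$$
*and which have the following property. Let an algorithm observe $t$ entire sampled operators and output $(\hat v,\hat z)$. Then each of the events*
$$\|\hat v-v^\star\|\ge\sqrt{\bar\nu BD/8}\;t^{-1/4},\qquad\mathsf{Res}(\hat z)-\nu\ge\frac{BD}{8\sqrt t}$$
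*has probability at least $1/3$ on one of the two systems.*

Both rates in Corollary 3.3 are therefore optimal. We close with the two methods that prompted our question. For each, define $\tau_t$ and $\hat v_t$ by step 3 of our Algorithm 1.

**Proposition 4.3.** *(a) Under Assumptions 1.1, 1.2 and the BG condition, the single-call method of [KA26], with unchanged parameters, satisfies $|\hat v_t-v^\star|_2=O(t^{-1/4})$.*

*(b) There is an affine instance satisfying Assumptions 1.1, 1.2 and 3.1 on which the STORM method of [KA26] has neither $\hat v_t\to v^\star$ nor $\mathsf{Res}(z_t)\to\nu$ in probability.*

## 5 Conclusions

For monotone VIs without solutions, BG noise leaves the rate $t^{-1/2}$ intact for detecting infeasibility and, with two calls, for minimizing the residual. It slows the estimation of the smallest repair to exactly $t^{-1/4}$.

Our lower bounds are minimax statements, so a fixed instance may admit faster rates. We have not optimized the numerical constants or the lower-order terms, such as $LD/\sqrt t$. The optimal excess residual with a single-call oracle remains open.

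## References

- [ADLL24] D. Applegate, M. Díaz, H. Lu, M. Lubin. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. *SIAM J. Optim.*, 2024.
- [Ala26] A. Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380.
- [AMW25] A. Alacaoglu, Y. Malitsky, S. J. Wright. Towards weaker variance assumptions for stochastic optimization. Preprint, 2025.
- [BC17] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- [BM16] H. H. Bauschke, W. M. Moursi. The Douglas–Rachford algorithm for two (not necessarily intersecting) affine subspaces. *SIAM J. Optim.*, 2016.
- [CO19] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- [CZ26] Y. Cai, W. Zheng. Last-iterate convergence of anchored gradient descent. arXiv:2604.12235.
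- [Dia20] J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.
- [DZ23] Y.-H. Dai, L. Zhang. The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. *Math. Program.*, 2023.
- [FKUH26] A. Fazla, E. C. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620.
- [FUK+26] A. Fazla, A. Upadhyay, E. C. Kaya, M. B. Sahin, A. Hashemi. Why does adaptive batching help LLM pretraining? A perspective from unbounded variance. arXiv:2610.02355.
- [GW66] G. H. Golub, J. H. Wilkinson. Note on the iterative refinement of least squares solution. *Numer. Math.*, 1966.
- [Hal67] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.
- [JLZ26] Y. Ji, G. Lan, J. Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188.
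- [KA26] J.-H. Kim, A. Alacaoglu. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257.
- [LK26] S. Lee, D. Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631.
- [LY24] H. Lu, J. Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144.
- [NO24] G. Neu, N. Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. *ICML*, 2024.
- [Paz71] A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.*, 1971.
- [PPR23] J. Paeng, J. Park, E. K. Ryu. Coordinate-update algorithms can efficiently detect infeasible optimization problems. arXiv:2305.12211.
- [PR23] J. Park, E. K. Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. *ICML*, 2023.
- [Sak26] K. Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618.
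- [SYL+26] M. Sohrabi, J. You, S. Lacoste-Julien, E. Gorbunov, G. Gidel. Accelerated and stable convergence with anchored generalized optimistic method. arXiv:2606.21528.
- [YR21] T. Yoon, E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.

## Appendix A. Analysis of Algorithm 1

**Proof of Theorem 2.1.** (a) By Lemma 2.4 and Minkowski's inequality, $|X_t|_2$ and $|\bar X_t|_2$ are at most $3D$. By Markov's inequality, the event
$$\mathcal E=\{X_t<K,\ \bar X_t<K\}$$
has probability at least $1-18\delta/25$. On $\mathcal E$, Lemma 2.5 applies to every $R\ge4K$. The claim follows from $\|\hat v_t-v^\star\|=X_t/\tau_t$.

(b) Let $R_*=(\nu\rho\sqrt t/B)^{1/(1+p)}$. If $\nu>0$, then $\nu/R_*=BR_*^p/(\rho\sqrt t)$. Letting $R$ decrease to $\max\{R_*,4\bar X_t\}$ in Lemma 2.5 gives
$$\frac1{\tau_t}\le\frac{12}{\rho\sqrt t}\big(BR_*^p+2L\rho+\sigma+B(4\bar X_t)^p\big).$$
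Multiply by $X_t$ and take expectations. We have $\mathbb EX_t\le3D$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E[X_t\bar X_t^p]\le(3D)^{1+p}$, which completes the proof. ∎

**Proof of Corollary 2.2.** Take $\delta=1/4$, so that $K=10D$. Part (a) is Theorem 2.1(a) with $R=120\bar\nu D/\varepsilon$.

For (b), work on $\mathcal E$. If $\nu=0$, then $\|z_t-z_0\|=X_t<K$. Otherwise, Lemma 2.5 with $R=8K$ and the condition on $t$ give $\nu\tau_t\ge2K$. Hence $\|z_t-z_0\|\ge\nu\tau_t-X_t>K$. ∎

### A.1 Proof of Lemma 2.3

Let $\tau\ge0$ and $w\in A(z)$. By monotonicity and (1.3),
$$\langle w-v^\star,\ z-(z^\star-\tau v^\star)\rangle=\langle w-v^\star,z-z^\star\rangle+\tau\langle w-v^\star,v^\star\rangle\ge0.$$
Since $A$ is maximal, $v^\star\in A(z^\star-\tau v^\star)$.

Write $x=\bar z_t$ and $x'=\bar z_{t+1}$. Then $s=v^\star-G(x)\in\partial r(x)$ and $s'=v^\star-G(x')\in\partial r(x')$. The two nonnegative numbers
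$$r(x')-r(x)-\langle s,x'-x\rangle,\qquad r(x)-r(x')-\langle s',x-x'\rangle$$
sum to $-\langle G(x)-G(x'),x-x'\rangle\le0$, so both vanish. For every $y$, it follows that
$$r(y)\ge r(x)+\langle s,y-x\rangle=r(x')+\langle s,y-x'\rangle.$$
Thus $s\in\partial r(x')$, that is, $x'=\operatorname{prox}_{\eta_tr}(x'+\eta_ts)$. Finally, the recursion for $\tau_t$ gives $x'+\eta_tv^\star=(1-\beta_t)x+\beta_tz^\star$. ∎

### A.2 Proof of Lemma 2.4

Let $d_t=\|z_t-\bar z_t\|$, so that $d_0=\|z_0-z^\star\|$. The stepsize $\eta_t$ is determined before $\xi_t$ is drawn. Lemma 2.3, nonexpansiveness of the proximal map, unbiasedness and (1.4) give
$$\mathbb E_td_{t+1}^2\le\Big(\sqrt{(1-\beta_t)^2+\eta_t^2L^2}\;d_t+\beta_td_0\Big)^2+\eta_t^2\varphi(\|z_t-z_0\|)^2.$$
When $\beta_t<1$, convexity of the square yields
$$\mathbb E_td_{t+1}^2\le\Big(1-\beta_t+\frac{\eta_t^2L^2}{1-\beta_t}\Big)d_t^2+\beta_td_0^2+\eta_t^2\varphi(\|z_t-z_0\|)^2.\tag{A.1}$$
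In Algorithm 1 we have $\beta_t\le\frac12$ and $\eta_t^2L^2\le\beta_t/4$, and the last term is at most $\beta_t\rho^2$. Hence
$$\mathbb Ed_{t+1}^2\le(1-\beta_t/2)\,\mathbb Ed_t^2+2\beta_tD^2.$$
By induction, $\mathbb Ed_t^2\le4D^2$. Since $X_t\le d_t+D$, the lemma follows. ∎

### A.3 Proof of Lemma 2.5

If $4\nu\tau_t>R$, there is nothing to prove, so assume $4\nu\tau_t\le R$. The clock satisfies
$$(t+1)\tau_t=\sum_{k<t}(k+2)\eta_k.$$
For $k\in W_t$ we have $k+1\ge(t+1)/2$, and therefore $\tau_k\le2\tau_t$.

At least half of the indices in $W_t$, hence at least $t/4$ indices, satisfy $X_k\le2\bar X_t\le R/2$. For these, $\|z_k-z_0\|\le\nu\tau_k+X_k\le R$, so $(k+2)\eta_k\ge\rho\sqrt{t/2}/\Phi(R)$. Consequently,
$$2t\,\tau_t\ge(t+1)\tau_t\ge\frac t4\cdot\frac{\rho\sqrt{t/2}}{\Phi(R)}.$$
The claim follows because $8\sqrt2<12$. ∎

## Appendix B. Analysis of Algorithm 2

We use $\gamma_t\le\frac14$, $\gamma_t\le\beta_t\le2\gamma_t$ and $\beta_t\le\beta_0=\frac7{16}$. Each $\lambda_t$ lies between positive deterministic bounds, so by induction all the vectors below are square integrable.

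**Proof of Theorem 3.2.** The sequence $\Gamma_t$ is nonincreasing, and $\Gamma_t/\mu_t$ is nondecreasing. The latter gives $\Gamma_{t+1}^2\ge(1-\gamma_t/2)\Gamma_t^2$, and so $\Gamma_t\le1.07\,\Gamma_{t+1}$. It also gives the following rule for $c\ge0$:
$$x\le c\Gamma_t^2\ \text{ and }\ x'\le(1-\gamma_t)x+\tfrac c2\gamma_t\Gamma_t^2\quad\Longrightarrow\quad x'\le c\Gamma_{t+1}^2.\tag{B.1}$$
We prove by induction that
$$\begin{gathered}|e_t|_2\le2\Gamma_t,\qquad\nu\mu_t|\lambda_t^{-1}|_2\le11\Gamma_t,\qquad D|\lambda_t|_2\le30\Gamma_t,\\ \mu_t|z_t-u|_2\le30\Gamma_t,\qquad\frac{\mu_t}{\beta_t}|\Delta_t|_2\le200\Gamma_t,\qquad\mathbb E\Psi_t\le5000\Gamma_t^2.\end{gathered}\tag{B.2}$$

*Base case.* The first four bounds hold because $\sigma,\nu\le2\Gamma_0$ and $\mu_0D\le\Gamma_0$. Then (3.4) gives $\mu_0|z_1-u|_2\le(1+15\beta_0)\Gamma_0$. Hence $\frac{\mu_0}{\beta_0}|\Delta_0|_2\le(2/\beta_0+15)\Gamma_0\le20\Gamma_0$, and $\mathbb E\Psi_0\le401\Gamma_0^2$.

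*Inductive step.* Assume (B.2) at time $t$. By the choice of $\mu_t$,
$$\Lambda|\Delta_t|_2\le0.2\sqrt{\gamma_t}\,\Gamma_t,\qquad\gamma_t\Lambda|z_t|_2\le0.02\sqrt{\gamma_t}\,\Gamma_t,\qquad|h_t|_2\le2.1\,\Gamma_t.$$
We establish the bounds at time $t+1$ in the following order.

1. *Estimator.* Since $\gamma_t\sigma\le\sqrt{\gamma_t}\,\Gamma_t$, the last term of (3.3) is at most $2\gamma_t\Gamma_t^2$. Apply (B.1) with $c=4$.

2. *Distance.* The last bracket in (3.4) is at most $15\Gamma_t$. So $|z_{t+1}-u|_2\le30\Gamma_t/\mu_t\le30\Gamma_{t+1}/\mu_{t+1}$.

3. *Inverse anchor strength.* Lemma 3.5 gives $3\,\mathbb E[\nu^2\mu_t^2\hat\lambda_t^{-2}]\le3(2+4\cdot2.1^2)\Gamma_t^2\le60\Gamma_t^2$. Use the recursion for $\lambda_{t+1}^{-2}$, the inequality $\mu_{t+1}\le\mu_t$, and (B.1) with $c=121$.

4. *Potential.* The last two terms of (3.1) sum to at most $\big(0.04+\frac73(1+32.1^2)\big)\gamma_t\Gamma_t^2\le2500\gamma_t\Gamma_t^2$. Apply (B.1) with $c=5000$.

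5. *Residual.* Step 1 and $\lambda_{t+1}\le\frac43\lambda_t$ give $|e_{t+1}|_2+D|\lambda_{t+1}|_2\le42\Gamma_t$. By (3.2) and step 4,
$$F_{t+1}^2\le5000\Gamma_t^2+84\Gamma_t(F_{t+1}+\Gamma_t),$$
so $F_{t+1}\le125\Gamma_t$. By (1.3), $|\hat v_{t+1}-v^\star|_2\le F_{t+1}+|h_t|_2\le128\Gamma_t$. In particular,
$$F_{t+1}\le140\Gamma_{t+1},\qquad|\hat v_{t+1}-v^\star|_2\le140\Gamma_{t+1}.\tag{B.3}$$

6. *Anchor strength.* By step 5, $D^2\mathbb E\hat\lambda_t^2\le\mu_t^2D^2+\mu_t\bar D(\nu+128\Gamma_t)\le129\Gamma_t^2$. Use the recursion for $\lambda_{t+1}^2$ and (B.1) with $c=900$.

7. *Increment.* Put $k=t+1$. Lemma 3.4 and $\lambda_k\ge\mu_k$ give
$$\frac{\mu_k}{\beta_k}\|\Delta_k\|\le\frac{\mu_k}{\lambda_k}\|w_k+y_k\|\le\frac{\nu\mu_k}{\lambda_k}+\|w_k-v^\star\|+\|e_k\|+\mu_k\|z_k\|.$$
The $|\cdot|_2$ norm of the right side is at most $(11+140+2+31)\Gamma_k\le200\Gamma_k$.

This closes the induction. Since $\mathsf{Res}(z_t)\le\|w_t\|$, (B.3) proves the theorem. ∎

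**Proof of Corollary 3.3.** For convergence, let $t\to\infty$ in Theorem 3.2, and then let $\mathsf{Res}(u)\downarrow\nu$. For the rates, take $u=z^\star$. Use Jensen's inequality and the bound $\sqrt{\nu^2+\nu x+y^2}\le\nu+x/2+y$ for $x,y\ge0$. ∎

### B.1 Proof of Lemma 3.4

Let $q_t=-\Delta_t/\eta_t=\hat v_{t+1}+\lambda_tz_t=G(z_t)+s_{t+1}+y_t$.

For $t\ge1$, we have $w_t+y_t=q_t+(s_t-s_{t+1})$. Monotonicity of $\partial r$ gives $\langle q_t,s_t-s_{t+1}\rangle\ge0$. Hence $\|q_t\|\le\|w_t+y_t\|$, which is the claimed bound on $\Delta_t$.

For $t\ge0$, we have $w_{t+1}+y_t=q_t+G(z_{t+1})-G(z_t)$. Monotonicity of $G$ gives $\|w_{t+1}+y_t\|^2\le\|q_t\|^2+\Lambda^2\|\Delta_t\|^2$. The second formula for $\Psi$ now shows that, for all $t\ge0$,
$$\Psi(w_{t+1},y_t)\le\Psi_t+\Lambda^2\|\Delta_t\|^2.\tag{B.4}$$

Drop the index on $\beta_t$ and $\gamma_t$, and put $c=\lambda_t-(1-\gamma)\lambda_{t+1}$. Step 3 of the algorithm ensures $0\le c\le\beta\lambda_t$. The quantities $z_{t+1}$, $w_{t+1}$ and $\lambda_{t+1}$ are determined before $\xi_{t+1}$ is drawn. Moreover,
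$$\mathbb E_{t+1}e_{t+1}=(1-\gamma)e_t,\qquad\lambda_tz_{t+1}=(1-\beta)\lambda_tz_t-\beta\hat v_{t+1}.$$
Since $(1-\gamma)^2=1-\beta$, we obtain
$$(1-\gamma)\mathbb E_{t+1}y_{t+1}=(1-\beta)y_t-\beta(w_{t+1}+h_t)-cz_{t+1}.$$
Write $m=w_{t+1}-a$ and $E=\|w_{t+1}\|^2-\nu^2\ge0$, so that $2\langle m,w_{t+1}\rangle=E-\omega+\|m\|^2$. The first formula for $\Psi$ gives
$$(1-\gamma)\mathbb E_{t+1}\Psi_{t+1}=(1-\beta)\Psi(w_{t+1},y_t)-\gamma E+\beta\omega-\beta\|m\|^2-2\beta\langle m,h_t\rangle-2c\langle m,z_{t+1}\rangle.$$
Monotonicity of $A$ gives
$$\langle m,z_{t+1}\rangle\ge\langle m,u\rangle\ge-D\|m\|.\tag{B.5}$$
The three terms that contain $m$ therefore sum to at most
$$-\beta\|m\|^2+2\beta\|m\|(\|h_t\|+\lambda_tD)\le\beta(\|h_t\|+\lambda_tD)^2.$$
Drop $-\gamma E$ and divide by $1-\gamma$. Using (B.4) and $\beta/(1-\gamma)\le\frac73\gamma$, and taking expectations, we obtain (3.1).

By (B.5), we also have $E\le\Psi_{t+1}+2\|m\|(\|e_{t+1}\|+\lambda_{t+1}D)$. Applying (1.3) to $w_{t+1}$ and to $a$ gives $\|m\|\le\sqrt E+\sqrt\omega$. The Cauchy–Schwarz inequality yields (3.2) at time $t+1$. ∎

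### B.2 Proof of Lemma 3.5

The number $\lambda_{t+1}$ lies between $\lambda_t$ and $\hat\lambda_t\ge\mu_t$, so $\lambda_t\ge\mu_t$ by induction. Also $\lambda_{t+1}\le\lambda_t/(1-\gamma_t)\le\frac43\lambda_t$.

Fix a sign, and write $x=\lambda_t^{\pm2}$, $x'=\lambda_{t+1}^{\pm2}$, $\hat x=\hat\lambda_t^{\pm2}$ and $\gamma=\gamma_t$. For either sign, $x'$ is the projection of $\hat x$ onto $[(1-\gamma)^2x,\ (1-\gamma)^{-2}x]$. If $x'$ is the left endpoint, then $x'\le(1-\gamma)x$. Otherwise $x'\le\hat x$, and
$$x'\le(1-\gamma)^3x'+3\gamma x'\le(1-\gamma)x+3\gamma\hat x.$$

For the last claim, we may assume $\nu>0$. If $\|h_t\|\le\nu/2$, then $\|\hat v_{t+1}\|\ge\|w_{t+1}\|-\nu/2\ge\nu/2$, so $\nu^2\mu_t^2/\hat\lambda_t^2\le2\nu\mu_t\rho$. Otherwise $\nu^2\mu_t^2/\hat\lambda_t^2\le\nu^2\le4\|h_t\|^2$. ∎

### B.3 Proof of Lemma 3.6

With $\zeta(z)=\widetilde G(z,\xi_{t+1})-G(z)$, we have
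$$e_{t+1}=(1-\gamma_t)e_t+\big[\zeta(z_{t+1})-\zeta(z_t)+\gamma_t\zeta(z_t)\big].$$
The bracket has conditional mean zero. By Assumption 3.1, its $|\cdot|_2$ norm is at most $\Lambda|\Delta_t|_2+\gamma_t(\sigma+\Lambda|z_t|_2)$. This proves (3.3).

Next, $u=\operatorname{prox}_{\eta_tr}(u+\eta_t(a-G(u)))$. We have $\eta_t^2\Lambda^2\le\beta_t/2$ and $(1-\beta_t)^2+\beta_t/2\le(1-\beta_t/2)^2$. Nonexpansiveness and (1.4) therefore give
$$\|z_{t+1}-u\|\le(1-\beta_t/2)\|z_t-u\|+\beta_tD+\frac{\beta_t}{\lambda_t}(\|e_t\|+\|a\|).$$
Multiply by $\mu_t$, and use $\mu_t\le\lambda_t$ and $\|a\|\le\nu+\sqrt\omega$. Minkowski's inequality gives (3.4). ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.1

*Instances.* Put $\theta=2\varepsilon/\bar\nu\le\frac12$ and $R=D/(4\theta)=\bar\nu D/(8\varepsilon)$. Fix an integer $m\ge4(N\theta^{-2}+1)$, and let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^{m+1}$. Let $\psi(x)=\min\{1,(2x/D-1)_+\}$. For $1\le j\le m$, define
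$$n_j=\theta\mathbf e_0+\sqrt{1-\theta^2}\,\mathbf e_j,\qquad P_j(z)=2\varepsilon\,\psi(\langle n_j,z\rangle)\,n_j,\qquad G_j(z)=-\bar\nu\mathbf e_0+P_j(z).$$
Each $G_j$ is the gradient of a convex function, with Lipschitz constant $4\varepsilon/D\le L$.

The range of $G_j$ consists of the points $-\bar\nu\mathbf e_0+cn_j$ with $0\le c\le2\varepsilon$. Such a point has squared norm $\bar\nu^2-4\varepsilon c+c^2$. Hence $v_j^\star=-\bar\nu\mathbf e_0+2\varepsilon n_j$, which has norm at most $\bar\nu$ and is attained at $z^\star=Dn_j$. Distinct vectors $v_j^\star$ are more than $2\varepsilon$ apart.

*Oracle.* Let $\xi$ be Bernoulli with mean $1/(4t)$. The oracle returns $G_j(z)$ if $\|z\|\le R$, and $-\bar\nu\mathbf e_0+4t\xi P_j(z)$ otherwise. It is unbiased. Its variance is zero inside the ball and at most $16t\varepsilon^2\le\varphi(R)^2$ outside it.

*Indistinguishability.* Run the algorithm with every answer equal to $-\bar\nu\mathbf e_0$. Call $j$ *exposed* if the output is within $\varepsilon$ of $v_j^\star$, or if some query has $\|z\|\le R$ and $P_j(z)\ne0$.

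A query of the latter kind has $\langle n_j,z\rangle>D/2$, and hence $\langle\mathbf e_j,z\rangle>D/4$. One query thus exposes at most $16R^2/D^2=\theta^{-2}$ indices, and the output exposes at most one. At most $m/4$ indices are exposed in total. Some fixed $j$ is therefore exposed with probability at most $1/4$ over the algorithm's randomness.

Independently, all $t$ samples equal zero with probability at least $3/4$. If this happens and $j$ is not exposed, the run on instance $j$ coincides with the run above, and its error exceeds $\varepsilon$. This event has probability at least $9/16$. ∎

### C.2 Proof of Theorem 4.2

The construction rests on the classical sensitivity of least squares problems with a large residual [GW66]. Put
$$\theta=\frac B{4\sqrt t},\qquad\ell^2=\frac{\bar\nu\theta}D,\qquad\kappa=\sqrt{\ell^2-\theta^2}.$$
The hypothesis gives $\ell\le L$ and $\kappa^2\ge\ell^2/2$. The two systems are $\kappa x=0$, $\pm\theta x=\bar\nu$. Their Lagrangian operators,
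$$G_\pm(x,y_1,y_2)=(\kappa y_1\pm\theta y_2,\ -\kappa x,\ \bar\nu\mp\theta x),$$
are monotone and $\ell$-Lipschitz.

The oracle replaces the coefficient $\pm\theta$ by $B\xi$, where $\xi\in\{-1,1\}$ has mean $\pm\alpha$ and $\alpha=1/(4\sqrt t)$. Its error is $(B\xi\mp\theta)(y_2,0,-x)$, so the stated oracle assumptions hold.

Minimizing $\|G_\pm\|$ gives
$$z^\star_\pm=(\pm D,0,0),\qquad v^\star_\pm=(0,\ \mp\kappa D,\ \bar\nu-\theta D),\qquad\nu^2=\bar\nu^2-\bar\nu\theta D.$$

The Kullback–Leibler divergence between the two laws of the $t$ samples is $t\alpha\log\frac{1+\alpha}{1-\alpha}\le3t\alpha^2=\frac3{16}$. By Pinsker's inequality, their total variation distance is below $1/3$. Every guess of the sign is therefore wrong with probability at least $1/3$ on one of the two systems.

First guess the sign whose $v^\star_\pm$ is nearer to $\hat v$. A wrong guess implies
$$\|\hat v-v^\star\|\ge\kappa D\ge\sqrt{\bar\nu\theta D/2}=\sqrt{\bar\nu BD/8}\;t^{-1/4}.$$
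Next guess the sign of the $x$-coordinate of $\hat z$. After a wrong guess, the third coordinate of $G(\hat z)$ is at least $\bar\nu$. Then $\mathsf{Res}(\hat z)-\nu\ge\bar\nu-\nu\ge\theta D/2=BD/(8\sqrt t)$. ∎

### C.3 Proof of Proposition 4.3

(a) This method is step 2 of Algorithm 1 with $\beta_t=a/(t+a)$ and $\eta_t=H^{-1}(t+a)^{-3/4}$, for constants $a\ge2$ and $H>0$.

Since $\beta_0=1$, the clock $\tau_t$ is a convex combination of the numbers $\eta_k/\beta_k=(k+a)^{1/4}/(aH)$ with $k<t$. The indices in $W_t$ carry total weight $1-\prod_{k\in W_t}(1-\beta_k)\ge1-e^{-1/2}$. Thus $\tau_t=\Theta(t^{1/4})$.

Insert $\|z_t-z_0\|\le d_t+d_0+\nu\tau_t$ into (A.1). Because $\eta_t^2\tau_t^2=O(\beta_t)$, we get for $t\ge1$
$$\mathbb Ed_{t+1}^2\le\big(1-\beta_t+O(t^{-3/2})\big)\mathbb Ed_t^2+O(\beta_t).$$
The factor is eventually at most $1-\beta_t/2$, so $\mathbb Ed_t^2$ is bounded. The claim follows from $\|\hat v_t-v^\star\|\le(d_t+d_0)/\tau_t$.

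(b) This method uses $\beta_t=1/(t+1)$ and $\eta_t=1/(H\sqrt{t+1})$ with $H\ge8$. Its estimator is
$$g_t=\widetilde G(z_t,\xi_t)+(1-\beta_t)\big(g_{t-1}-\widetilde G(z_{t-1},\xi_t)\big).$$
Take $r=0$, $z_0=0$, uniform signs $\xi$, and
$$\widetilde G\big((x^{(0)},x^{(1)},y),\xi\big)=(\xi y,\ x^{(1)}+\xi y,\ -1).$$
Then $v^\star=(0,0,-1)$, and we may take $z^\star=0$. The third coordinate of the iterate is $y_t=\tau_t=\frac1{Ht}\sum_{k=1}^t\sqrt k$, which is increasing and of order $\sqrt t$.

In each of the first two coordinates, the estimator has error
$$e_t=\frac1{t+1}\sum_{k=1}^t\big((k+1)y_k-ky_{k-1}\big)\xi_k.$$
The $k$th coefficient in the sum is at least $y_k$. Hence $\mathbb E[e_je_k]\ge0$ for all $j,k$. Moreover, there is $c>0$ such that $\mathbb E[e_je_k]\ge c$ for all $t\ge2$ and $j,k\in W_t$.

For $i\in\{0,1\}$, the update is $x^{(i)}_{t+1}=(1-\beta_t-i\eta_t)x^{(i)}_t-\eta_te_t$. Therefore
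$$x_t^{(i)}=-\sum_{k=1}^{t-1}\pi_ke_k,\qquad\pi_k=\eta_k\prod_{k<j<t}(1-\beta_j-i\eta_j)\ge0.$$
Telescoping gives
$$\sum_{k\in W_t}\frac{\beta_k+i\eta_k}{\eta_k}\,\pi_k=1-\prod_{k\in W_t}(1-\beta_k-i\eta_k)\ge\frac12.$$
So $\sum_{k\in W_t}\pi_k$ is $\Omega(\sqrt t)$ for $i=0$ and $\Omega(1)$ for $i=1$. The second moments of $x_t^{(0)}/\tau_t$ and $x_t^{(1)}$ are thus bounded away from zero.

Both variables are linear combinations of independent signs. Any such variable $S$ satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$, so the Paley–Zygmund inequality gives $\Pr(S^2\ge\frac12\mathbb ES^2)\ge\frac1{12}$. Since $\|\hat v_t-v^\star\|\ge|x_t^{(0)}|/\tau_t$ and $\mathsf{Res}(z_t)^2-\nu^2=(x_t^{(1)})^2$, neither quantity tends to zero in probability. ∎
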